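# Counting Variables in Induction by Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Induction by reflection, due to Schoisswohl and Kovács, gives a first-order prover one axiom in place of the induction scheme. This axiom quantifies over codes of formulas, which are built from a sort of reflective variables. No published axiom says that two of these variables differ. We ask how much induction the prover receives, depending on what it is told about variables.

We answer the question for the base theory $\mathsf{PA}^-$ of discretely ordered semirings, in the signature $0,S,+,\cdot,\le$. Whatever consistent axioms are imposed on the sort of variables, the arithmetical consequences are those of one of three theories: $\mathsf{PA}^-$ if the axioms allow a single variable, $I\Delta_0$ if they force two variables but not three, and $\mathsf{PA}$ if they force three. The middle case rests on a definability theorem: every bounded formula with one free variable is equivalent in $\mathsf{PA}^-$ to a formula with two variables in total. We also show that the sets of natural numbers definable with two variables in this signature are exactly the rudimentary sets. The middle case fails if $\le$ is banned from induction formulas, or if $\mathsf{PA}^-$ is replaced by Robinson arithmetic.

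## 1 Introduction

Automated provers now support induction in several ways, including dedicated inferences in saturation [7] and inductive strengthening in SMT solving [8]. Schoisswohl and Kovács [9] proposed to leave the prover unchanged and to extend its input. They add sorts for variables, terms, formulas and environments, axiomatise satisfaction, and state induction as one sentence about all formulas.

Their reflective variables $\mathsf v_0,\mathsf v_1,\dots$ are meant to be distinct, but their axioms do not say so. One can close this gap by declaring the sort of variables a free datatype. The gap does, however, reveal a parameter of the construction. If the prover can tell only $k$ variables apart, then it has induction for exactly those formulas that can be written with $k$ variables, where a variable may be quantified repeatedly. How strong is that?

Earlier work has classified induction by quantifier complexity, by the use of parameters [4], and by the shape of the induction step [2]. For the number of variables, the classical result is that of Tarski and Givant [11]: with a pairing function, three variables simulate any number. Matiyasevich and Robinson [5] test polynomial conditions on a tuple directly on a code consisting of two numbers. Each of their tests needs a third variable. More recently, Bacik et al. [1] proved decidability of some one-variable expansions of Presburger arithmetic by polynomial predicates. Their questions about two variables concern a different signature and are not addressed here.

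We know of no earlier determination of the strength of two-variable induction, or of the sets that two variables define in $(\mathbb N,0,S,+,\cdot,\le)$. The difficulty is that the usual simulation breaks down, since already the projections of a pairing function are defined using three variables. We avoid decoding altogether. A tuple is stored in one number $x$, and questions about the tuple are answered by the fractional parts of linear combinations of rational powers of $x$.

Our contributions are the following:

- We identify the consequences of reflective induction over a one-sorted base theory, under arbitrary axioms on the sort of variables (Section 3).
- We translate bounded formulas with one free variable into two-variable formulas, provably in $\mathsf{PA}^-$, and prove a converse (Section 4).
- We show that over $\mathsf{PA}^-$, one, two and three variables give $\mathsf{PA}^-$, $I\Delta_0$ and $\mathsf{PA}$ respectively. We also show that the middle case depends on the order symbol and on the base theory (Section 5).
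- We show that the truth predicate theorem and the conservativity theorem for $\mathsf{PA}$ in [9] fail for the axioms as published, and that one ground disequation restores the latter (Sections 5 and 6).

## 2 Preliminaries

Unless stated otherwise, the signature is $\{0,S,+,\cdot,\le\}$. The theory $\mathsf{PA}^-$ axiomatises the nonnegative parts of discretely ordered commutative rings, with $Sx=x+1$; see [3]. Robinson arithmetic $\mathsf Q$ is taken with the axiom $x\le y\leftrightarrow\exists z\,(x+z=y)$. It is a subtheory of $\mathsf{PA}^-$.

A formula is *bounded* if its quantifiers have the form $\exists z\le t$ or $\forall z\le t$, where the term $t$ does not contain $z$. The theory $I\Delta_0$ is $\mathsf{PA}^-$ with induction for bounded formulas, parameters allowed. It is strictly weaker than $\mathsf{PA}$ [6]. The subsets of $\mathbb N$ defined by bounded formulas are called *rudimentary*. They form the linear-time hierarchy [12].

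For $1\le k\le\omega$, a *$k$-variable formula* has all its variables, free or bound, among the $x_i$ with $i<k$. We write $\mathrm I_k$ for the set of universal closures of
$$\phi(0)\wedge\forall x_0\,(\phi(x_0)\to\phi(Sx_0))\to\forall x_0\,\phi(x_0),$$
where $\phi$ is a $k$-variable formula. These axioms are themselves $k$-variable sentences. We call the first two variables $x$ and $y$. If $\phi(x)$ is a two-variable formula, $\phi(y)$ is obtained by exchanging $x$ and $y$ throughout.

We recall the construction of [9] for a theory $\mathcal T$ over a one-sorted signature containing $0$ and $S$, where $S$ is axiomatised to be injective and to omit $0$. There are new sorts $\mathsf{var},\mathsf{term},\mathsf{form},\mathsf{env}$. The sort $\mathsf{var}$ has a constant $\mathsf v_0$ and a unary function $\mathsf{next}$, and $\mathsf v_{i+1}$ abbreviates $\mathsf{next}(\mathsf v_i)$. The function $\mathsf{inj}$ turns variables into terms. Every function symbol, predicate symbol and logical symbol has a dotted counterpart that builds codes. Environments are built by $\mathsf{empty}$ and $\mathsf{push}$. The axioms are as follows, with equality counted among the predicates $P$:
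$$\begin{aligned}
&\mathsf{eval}^v(\mathsf{push}(e,v,x),v)=x,\qquad v\ne v'\to\mathsf{eval}^v(\mathsf{push}(e,v',x),v)=\mathsf{eval}^v(e,v),\\
&\mathsf{eval}(e,\mathsf{inj}(v))=\mathsf{eval}^v(e,v),\qquad \mathsf{eval}(e,\dot f(\bar t))=f(\mathsf{eval}(e,\bar t)),\\
&(e\mathrel{\dot\vDash}\dot P(\bar t))\leftrightarrow P(\mathsf{eval}(e,\bar t)),\qquad \neg(e\mathrel{\dot\vDash}\dot\bot),\qquad (e\mathrel{\dot\vDash}\dot\neg\phi)\leftrightarrow\neg(e\mathrel{\dot\vDash}\phi),\\
&(e\mathrel{\dot\vDash}\phi\mathbin{\dot\vee}\psi)\leftrightarrow(e\mathrel{\dot\vDash}\phi)\vee(e\mathrel{\dot\vDash}\psi),\qquad (e\mathrel{\dot\vDash}\dot\forall(v,\phi))\leftrightarrow\forall x\,(\mathsf{push}(e,v,x)\mathrel{\dot\vDash}\phi).
\end{aligned}$$
Let $\mathsf{True}[\phi,n]$ abbreviate $\mathsf{push}(\mathsf{empty},\mathsf v_0,n)\mathrel{\dot\vDash}\phi$. The *reflective inductive extension* $\ddot{\mathcal T}$ consists of $\mathcal T$, the axioms above, and
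$$\forall\phi\,\big(\mathsf{True}[\phi,0]\wedge\forall n\,(\mathsf{True}[\phi,n]\to\mathsf{True}[\phi,Sn])\to\forall n\,\mathsf{True}[\phi,n]\big).$$

## 3 Reflective variables

Axioms about variables affect the base language only through one number.

**Definition 1 (Width).** A *variable theory* is a consistent set $V$ of sentences that mention only the sort $\mathsf{var}$ and the symbols $\mathsf v_0$ and $\mathsf{next}$. Its *width* is the least size of a model of $V$, or $\omega$ if $V$ has no finite model.

The published axioms correspond to $V=\emptyset$, which has width 1. Since the reflective induction axiom has no quantifier over parameters, we need the following standard observation.

**Lemma 1 (Parameters).** $\mathrm I_k$ follows from those of its instances whose induction formula has no free variable other than $x$.

*Proof.* Given a $k$-variable formula $\phi(x,\bar p)$, let $\psi(x)$ be
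$$\forall\bar p\,\big(\phi(0,\bar p)\wedge\forall x\,(\phi(x,\bar p)\to\phi(Sx,\bar p))\to\phi(x,\bar p)\big).$$
This is a $k$-variable formula. Both $\psi(0)$ and $\psi(x)\to\psi(Sx)$ are logically valid, and $\forall x\,\psi(x)$ is equivalent to the induction axiom for $\phi$. ∎

**Theorem 1 (Reducts).** Let $V$ have width $k$. A structure $\mathcal M$ for the base signature can be expanded to a model of $\ddot{\mathcal T}\cup V$ iff $\mathcal M\vDash\mathcal T\cup\mathrm I_k$. Hence $\ddot{\mathcal T}\cup V$ is a conservative extension of $\mathcal T\cup\mathrm I_k$.

*Proof.* Suppose $\mathcal M\vDash\mathcal T\cup\mathrm I_k$. Interpret $\mathsf{var}$ by a model of $V$ with domain $\{x_i:i<k\}$ in which $\mathsf v_0$ denotes $x_0$. Interpret $\mathsf{term}$ and $\mathsf{form}$ by the $k$-variable terms and formulas, and $\mathsf{env}$ by the assignments of values to these variables. Let $\mathsf{empty}$ assign $0$ to every variable, and give the remaining symbols their intended meaning. The evaluation and satisfaction axioms hold. Moreover, $\mathsf{True}[\phi,n]$ says that $\phi(n,0,0,\dots)$ holds, and $\phi(x_0,0,0,\dots)$ is a $k$-variable formula. So the reflective induction axiom holds too.

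Conversely, take a model of $\ddot{\mathcal T}\cup V$ with reduct $\mathcal M$, and a finite $j\le k$. Choose distinct elements $w_0=\mathsf v_0,w_1,\dots,w_{j-1}$ of sort $\mathsf{var}$. For a $j$-variable formula $\phi$, build an element $\hat\phi$ of sort $\mathsf{form}$ with the dotted symbols, using $w_i$ for $x_i$. By induction on terms and formulas, every environment $e$ satisfies
$$e\mathrel{\dot\vDash}\hat\phi\iff\mathcal M\vDash\phi\big(\mathsf{eval}^v(e,w_0),\dots,\mathsf{eval}^v(e,w_{j-1})\big).$$
In the quantifier step, $\mathsf{push}(e,w_i,a)$ gives $w_i$ the value $a$ and, by distinctness, preserves the values of the other $w_l$. If only $x_0$ is free in $\phi$, the reflective induction axiom applied to $\hat\phi$ therefore yields induction for $\phi$. Lemma 1 gives $\mathrm I_j$. ∎

## 4 Two variables and bounded quantifiers

**Theorem 2 (Two variables).**

1. From a bounded formula $\phi(x)$ with no other free variable one can compute a two-variable formula $\phi^*(x)$ such that $\mathsf{PA}^-\vdash\phi\leftrightarrow\phi^*$.
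2. In each model of $\mathsf{PA}^-$, every two-variable formula is equivalent to a bounded formula with parameters from that model.

Throughout this section $\mathcal M$ is a model of $\mathsf{PA}^-$, $R$ is its ring, and $K$ is the real closure of the fraction field of $R$. The formulas and constants constructed for part 1 do not depend on $\mathcal M$.

We use two consequences of Tarski's theorem [10]. First, every sentence about ordered fields that holds in $\mathbb R$ holds in $K$. Second, a condition on $x,y$ in the language of ordered fields has a computable quantifier-free equivalent, valid in all real closed fields. The condition may involve fixed rational powers of a positive $x$. After moving negative terms to the other side, the equivalent is a quantifier-free formula of our signature in the variables $x,y$.

For $\xi\in K$, define
$$\mathrm{Low}(\xi)\iff q\le\xi<q+\tfrac12\ \text{ for some }q\in R.$$
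We do not assume that elements of $K$ have integer parts in $R$. Adding an element of $R$ to $\xi$ does not affect $\mathrm{Low}(\xi)$. Discreteness of $R$ gives two further facts:

- **(L1)** $\xi\in R$ iff $\mathrm{Low}(\xi)$ and $\mathrm{Low}(-\xi)$.
- **(L2)** If $0<|\xi|<\frac12$, then $\mathrm{Low}(\xi)$ iff $\xi>0$.

### 4.1 Testing a pair stored in one number

We store a large number $b$ and a comparatively small number $u$ as $x=b^N+u$. For example,
$$\tfrac{25}{18}(b^5+u)^{9/5}=\tfrac{25}{18}b^9+\tfrac52ub^4+\frac{u^2}{b}+O(u^3/b^6).$$
If $18$ divides $b$, the first two terms are integers. So a function of $x$ alone approximates $u^2/b$ modulo 1, and the second variable is free to look for a nearby integer. The next lemma makes this exact and general.

**Lemma 2 (Tests).** Let $E\ge1$ be an integer and $\mathcal L$ a finite subset of $\mathbb Z[B,B^{-1},U]$. One can compute integers $N>E$ and $D\ge2$, and two-variable formulas $\lambda[L](x)$ for $L\in\mathcal L$, with the following property. If $b,u\in\mathcal M$, $b$ is a positive multiple of $D$, and $u\le b^E$, then
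$$\mathcal M\vDash\lambda[L](b^N+u)\iff\mathrm{Low}(L(b,u)).$$

*Proof.* Monomials without a negative power of $B$ take values in $R$ and can be dropped. So we may assume that each $L$ has the form $\sum c_{ij}U^jB^{-i}$ with $1\le i\le s$ and $0\le j\le r$. Put $N=E(r+1)+s+1$.

For such $i,j$, let $\rho=j-i/N$. This is not an integer, so $\binom\rho j\ne0$. Define $F_{ij}(x)=x^\rho/\binom\rho j$. For real $b\ge1$ and $u\ge0$, Taylor's theorem at $b^N$ gives
$$\left|F_{ij}(b^N+u)-\sum_{l<j}\frac{\binom\rho l}{\binom\rho j}\,u^l\,b^{N(j-l)-i}-\frac{u^j}{b^i}\right|\le\frac{u^{j+1}}{b^{N+i}}.\tag{1}$$
Indeed, the Lagrange remainder is $\frac{\rho-j}{j+1}u^{j+1}\zeta^{-1-i/N}$ for some $\zeta\ge b^N$, and $|\rho-j|<1$. For fixed $i,j,N$ this is a statement about ordered fields, so (1) holds in $K$. If $u\le b^E$, its right side is at most $b^{E(r+1)-N-1}=b^{-s-2}$.

Let $C\ge1$ bound $\sum|c_{ij}|$ for all $L\in\mathcal L$. Choose $D>2^{s+1}C$ even and divisible by the denominators of all the ratios of binomial coefficients in (1). Each term of the sum in (1) contains a positive power of $b$. Hence that sum lies in $R$ when $D$ divides $b$. Now put
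$$F_L(x)=\sum c_{ij}F_{ij}(x)+x^{-(s+1)/N}.$$
For $x=b^N+u$ we have $b\le x^{1/N}\le2b$, so the last summand lies between $(2b)^{-s-1}$ and $b^{-s-1}$. The total error from (1) is at most $Cb^{-s-2}<(2b)^{-s-1}$. Therefore
$$F_L(x)=q_0+L(b,u)+\eta\qquad\text{with }q_0\in R\text{ and }0<\eta<b^{-s}.$$

The set $b^{-s}R$ contains $R$, $\frac12$ and $L(b,u)$, and its distinct elements differ by at least $b^{-s}$. So for $\gamma\in b^{-s}R$ we have $\gamma\le L(b,u)$ iff $\gamma\le L(b,u)+\eta$. It follows that $\mathrm{Low}(L(b,u))$ iff $\mathrm{Low}(F_L(x))$. The latter is expressed in $\mathcal M$ by
$$\exists y\,\big(y\le F_L(x)<y+\tfrac12\ \vee\ -y\le F_L(x)<-y+\tfrac12\big).$$
Replacing the matrix by its quantifier-free equivalent gives $\lambda[L]$. ∎

### 4.2 Testing a tuple stored in a pair

The next lemma is the coding of Matiyasevich and Robinson [5, Section 3], adapted to signs and to models of $\mathsf{PA}^-$. Fix $m\ge0$ and $d\ge1$, and put $e_i=(d+1)^{m-i+1}$ for $0\le i\le m$. Thus $e_0>\dots>e_m$.

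**Lemma 3 (Signs).** For $P\in\mathbb Z[z_0,\dots,z_m]$ of total degree at most $d$, one can compute $L_P\in\mathbb Z[B,B^{-1},U]$ and $C_P\in\mathbb N$ with the following property. If $b,z_0,\dots,z_m\in\mathcal M$, $b>C_P$, all $z_i\le2b$, and $u=\sum z_ib^{e_i}$, then
$$P(\bar z)\ge0\iff\mathrm{Low}(L_P(b,u)).$$

*Proof.* Put $a=b^{d+1}$. The map $\nu(\alpha)=\sum\alpha_i(d+1)^{m-i}$ is injective on multi-indices of total degree at most $d$, and
$$(1+u)^d=\sum_\alpha\mu_\alpha\,\bar z^{\alpha}a^{\nu(\alpha)},$$
where the multinomial coefficients $\mu_\alpha$ divide $d!$. Write $2P+1=\sum p_\alpha\bar z^\alpha$ and define
$$L_P=(1+U)^d\sum_\alpha\frac{d!}{\mu_\alpha}\,p_\alpha\,B^{-(d+1)(\nu(\alpha)+1)}.$$
Then $L_P(b,u)=\sum_jT_j(\bar z)a^j$ for finitely many integer polynomials $T_j$ of degree at most $d$. By injectivity of $\nu$, we have $T_{-1}=d!\,(2P+1)$.

Choose $C_P$ such that $\sum_j|T_j(\bar z)|\le C_Pb^d/2$ whenever $b\ge1$ and all $z_i\le 2b$. For $b>C_P$ this sum is less than $a/2$. Hence $L_P(b,u)$ differs by an element of $R$ from $\xi=\sum_{j<0}T_j(\bar z)a^j$, where
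$$|\xi|<\tfrac12\qquad\text{and}\qquad\left|\xi-\frac{T_{-1}(\bar z)}a\right|<\frac1{2a}.$$
By discreteness, $|2P(\bar z)+1|\ge1$, and $2P(\bar z)+1$ is positive iff $P(\bar z)\ge0$. So $\xi$ is nonzero, and it is positive iff $P(\bar z)\ge0$. Now apply (L2). ∎

### 4.3 The translation

*Proof of Theorem 2, part 1.* Put the given formula in the form
$$\mathcal Q_1z_1\le t_1\ \cdots\ \mathcal Q_mz_m\le t_m\ \theta(z_0,\dots,z_m),$$
where $z_0$ is its free variable, $t_i$ is a term in $z_0,\dots,z_{i-1}$, and $\theta$ is a Boolean combination of inequalities $P\ge0$. Let $\psi_i(z_0,\dots,z_i)$ be the formula left after deleting the first $i$ quantifiers. Call $(z_0,\dots,z_i)$ *admissible* if $z_j\le t_j$ for $1\le j\le i$. There is an integer $c\ge1$ such that, provably in $\mathsf{PA}^-$, the entries of admissible tuples are at most $(z_0+2)^c$.

**Codes.** Let $\mathcal P$ consist of the polynomials in $\theta$ and the polynomials $t_i-z_i$, and let $d\ge1$ bound their degrees. Apply Lemma 2 with $E=e_0+2$ and
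$$\mathcal L=\{L_P:P\in\mathcal P\}\cup\{\pm UB^{-e_i}:1\le i\le m\}.$$
Replacing $D$ by a multiple, assume that $D\ge2(m+1)$ and that $D>C_P$ for all $P\in\mathcal P$.

Fix $z_0\in\mathcal M$ and put $b=D(z_0+2)^c$. For $z_1,\dots,z_i\le2b$ define
$$\langle z_0,\dots,z_i\rangle=b^N+\sum_{j\le i}z_jb^{e_j}.$$
The sum is at most $2(m+1)b^{e_0+1}\le b^E$. Thus codes lie between $b^N$ and $2b^N$, and Lemmas 2 and 3 apply, with the missing entries set to $0$. If $P\in\mathcal P$ involves only $z_0,\dots,z_i$, we obtain
$$\lambda[L_P](\langle z_0,\dots,z_i\rangle)\iff P(z_0,\dots,z_i)\ge0.\tag{2}$$

**Appending an entry.** For $1\le i\le m$, let $\sigma_i(x,y)$ be the two-variable formula
$$x\le y\le x+x^{(e_i+1)/N}\ \wedge\ \lambda[UB^{-e_i}](y)\ \wedge\ \lambda[-UB^{-e_i}](y),$$
with the first conjunct written in quantifier-free form. Suppose $x=\langle z_0,\dots,z_{i-1}\rangle$. As $b^N\le x\le2b^N$ and $e_i+1\le N$,
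$$b^{e_i+1}\le x^{(e_i+1)/N}\le2b^{e_i+1}.$$
Any $y$ satisfying the first conjunct therefore has $0\le y-b^N\le2(m+1)b^{e_0+1}\le b^E$. By Lemma 2 and (L1), the other two conjuncts then say that $b^{e_i}$ divides $y-b^N$. Since $b^{e_i}$ divides $x-b^N$, this means that it divides $y-x$. We conclude:

- **(a)** Every $y$ with $\sigma_i(x,y)$ equals $\langle z_0,\dots,z_{i-1},z\rangle$ for some $z\le2b$.
- **(b)** For every $z\le b$, the code $y=\langle z_0,\dots,z_{i-1},z\rangle$ satisfies $\sigma_i(x,y)$.

**Quantifiers.** Obtain $\psi_m^*(x)$ from $\theta$ by replacing each $P\ge0$ by $\lambda[L_P](x)$. According as $\mathcal Q_i$ is $\exists$ or $\forall$, let $\psi_{i-1}^*(x)$ be
$$\exists y\,\big(\sigma_i(x,y)\wedge\lambda[L_{t_i-z_i}](y)\wedge\psi_i^*(y)\big)\quad\text{or}\quad\forall y\,\big(\sigma_i(x,y)\wedge\lambda[L_{t_i-z_i}](y)\to\psi_i^*(y)\big).$$
We claim that for admissible tuples,
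$$\psi_i(z_0,\dots,z_i)\iff\psi_i^*(\langle z_0,\dots,z_i\rangle).$$
For $i=m$ this follows from (2). For the step from $i$ to $i-1$, let $x$ be the code of an admissible tuple $(z_0,\dots,z_{i-1})$. All entries of admissible tuples are at most $b$. So by (a), (b) and (2), the elements $y$ satisfying $\sigma_i(x,y)\wedge\lambda[L_{t_i-z_i}](y)$ are exactly the codes of the admissible extensions of this tuple by one entry. The claim follows by downward induction.

Finally, let $b(x)$ be the term $D(x+2)^c$, and put
$$\phi^*(x):=\exists y\,\big(y=b(x)^N+x\cdot b(x)^{e_0}\wedge\psi_0^*(y)\big).$$
This formula is equivalent to $\phi(x)$ in every model of $\mathsf{PA}^-$. ∎

### 4.4 The converse

*Proof of Theorem 2, part 2.* We use induction on quantifier depth. A two-variable formula that begins with a quantifier has at most one free variable. Hence, by disjunctive normal form, $\exists y\,\psi$ is equivalent to a disjunction of formulas
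$$\alpha(x)\wedge\exists y\,(\theta(x,y)\wedge\beta(y)),\tag{3}$$
where $\theta$ is quantifier-free and $\alpha,\beta$ have smaller depth than $\exists y\,\psi$. By hypothesis, $\alpha$ and $\beta$ have bounded equivalents with parameters.

Write the difference of the two sides of each atom of $\theta$ as $\sum_jp_j(x)y^j$. Choose a term $t(x)$ that exceeds all the sums $\sum_j|p_j(x)|$. For a fixed $x\in\mathcal M$, either all coefficients of such a polynomial vanish, or its highest nonzero coefficient has absolute value at least 1 and determines its sign for all $y\ge t(x)$. So $\theta(x,y)$ has a constant truth value for $y\ge t(x)$.

If the set defined by $\beta$ has an upper bound $h\in\mathcal M$, bound the quantifier in (3) by the parameter $h$. Otherwise, the second conjunct of (3) is equivalent to
$$\theta(x,t(x))\vee\exists y\le t(x)\,(\theta(x,y)\wedge\beta(y)).$$
In both cases we obtain a bounded formula. Quantifiers on $x$ are treated symmetrically. ∎

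**Corollary 1 (Standard model).** A subset of $\mathbb N$ is definable in $(\mathbb N,0,S,+,\cdot,\le)$ with two variables iff it is rudimentary. The set of true two-variable sentences has Turing degree $\mathbf 0''$.

*Proof.* In $\mathbb N$, parameters are numerals, so the first statement follows from Theorem 2.

An oracle for $\mathbf 0''$ can decide whether a rudimentary set is finite and, if so, find a bound for it. It can therefore carry out the proof of part 2 and evaluate the resulting bounded formula.

For hardness, take a sentence $\forall p\,\exists q\,\theta(p,q)$ with $\theta$ bounded. Let the bounded formula $\beta(x)$ say that $x=n+w$ for some $n,w$ such that $w$ is least with $\forall p\le n\,\exists q\le w\,\theta(p,q)$. Each $n$ has at most one such $w$. All $n$ have one if the sentence is true, and only finitely many do otherwise. So the sentence is true iff $\forall x\,\exists y\,(x\le y\wedge\beta^*(y))$ is true. ∎

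For instance, the primes and the powers of two are definable with two variables.

## 5 Induction by width

### 5.1 Discretely ordered semirings

**Theorem 3 (Trichotomy).** Let $\mathcal T=\mathsf{PA}^-$, and let $V$ be a variable theory of width $k$. Then $\ddot{\mathcal T}\cup V$ is a conservative extension of

- $\mathsf{PA}^-$, if $k=1$;
- $I\Delta_0$, if $k=2$;
- $\mathsf{PA}$, if $k\ge3$.

The last case also holds for $\mathcal T=\mathsf Q$.

*Proof.* By Theorem 1, it suffices to identify $\mathcal T\cup\mathrm I_k$.

**Case $k=1$.** A one-variable formula $\phi(x)$ is a Boolean combination of sentences and atoms in $x$. In a model of $\mathsf{PA}^-$, each integer polynomial has constant sign from some standard number on. So $\phi$ has a constant truth value from some standard $n$ on. If $\phi$ satisfies the premises of induction, it holds at $0,\dots,n$. Every element below $n$ is one of these numerals, so $\phi$ holds everywhere.

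**Case $k=2$.** By part 2 of Theorem 2, every model of $I\Delta_0$ satisfies $\mathrm I_2$. By part 1, $\mathsf{PA}^-\cup\mathrm I_2$ proves induction for bounded formulas without parameters. This is known to imply $I\Delta_0$ (cf. [4]), by the following argument. For bounded $\phi(n,\bar p)$, put
$$\chi(n,\bar p):=\phi(0,\bar p)\wedge\forall w<n\,(\phi(w,\bar p)\to\phi(w+1,\bar p))\to\phi(n,\bar p).$$
Then $\mathsf{PA}^-$ proves $\chi(0,\bar p)$ and $\chi(n,\bar p)\to\chi(n+1,\bar p)$. Hence it proves the premises of induction for the parameter-free bounded formula
$$\forall n,\bar p\le x\,\big(n+\textstyle\sum_ip_i\le x\to\chi(n,\bar p)\big).$$
Induction gives $\forall n,\bar p\ \chi(n,\bar p)$, which implies the induction axiom for $\phi$.

**Case $k\ge3$.** We follow the pairing method of [11]. By Lemma 1, it suffices to show that every formula $\phi(z_0)$ is equivalent in $\mathsf{PA}^-$ to a three-variable formula. The function $[p,q]=(p+q)^2+p$ is provably injective. Its projections are the relations
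$$\mathrm{fst}(x,y):=\exists z\,(x=[y,z]),\qquad\mathrm{snd}(x,y):=\exists z\,(x=[z,y]).$$
Binary relations definable with three variables are closed under composition. Store a tuple as $s_0=[0,z_0]$, $s_i=[s_{i-1},z_i]$. Each entry of $s_m$ is then extracted by a composition of projections.

Put $\phi$ in prenex form, with bound variables $z_1,\dots,z_m$ and with all atoms of the form $z_h\circ z_j=z_l$, where $\circ$ is $+$ or $\cdot$. Such an atom holds iff some $w$ satisfies $\exists p\,\exists q\,(w=[[p,q],p\circ q])$ and has components $z_h,z_j,z_l$. Each of these three comparisons has the form $\exists v\,(G(s_m,v)\wedge H(w,v))$, where $G$ and $H$ are compositions of projections. So the atom is a three-variable property of $s_m$. A quantifier over $z_i$ becomes a quantifier over the $y$ with $\mathrm{fst}(y,s_{i-1})$, and the translation starts with $\exists y\,(y=[0,z_0]\wedge\cdots)$. This gives the required formula, and it does not contain $\le$.

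Over $\mathsf Q$, the textbook inductions proving the commutative semiring laws, additive cancellation and $\exists z\,(x+z=y\vee y+z=x)$ use formulas with at most three variables and without $\le$. Together with $\mathsf Q$, these statements imply $\mathsf{PA}^-$. ∎

The following table gives some instances over $\mathsf{PA}^-$.

| Axioms on variables | Width | Consequences |
|---|---|---|
| none, as published | 1 | $\mathsf{PA}^-$ |
| $\mathsf{next}$ is injective | 1 | $\mathsf{PA}^-$ |
| $\mathsf v_0\ne\mathsf v_1$ | 2 | $I\Delta_0$ |
| $\forall v\ \mathsf{next}(v)\ne\mathsf v_0$ | 2 | $I\Delta_0$ |
| $\mathsf v_1\ne\mathsf v_3$ | 3 | $\mathsf{PA}$ |
| both constructor axioms (rows 2 and 4) | $\omega$ | $\mathsf{PA}$ |

For the fifth row, every map $f$ on a set with at most two elements satisfies $f^3=f$, whereas a three-cycle satisfies $\mathsf v_1\ne\mathsf v_3$.

In particular, $\ddot{\mathsf Q}$ as published does not prove that every number is even or odd, since this fails in the model $\mathbb Z[X]_{\ge0}$ of $\mathsf{PA}^-$. So it does not extend $\mathsf{PA}$, contrary to [9, Section 4.1]. Adding $\mathsf v_1\ne\mathsf v_3$ makes it a conservative extension of $\mathsf{PA}$. Both statements also hold if $\le$ is removed from the signature.

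### 5.2 Weaker signatures and base theories

We now show that the case $k=2$ depends on both of its hypotheses. Let $\mathcal N$ be an $\aleph_1$-saturated elementary extension of $\mathbb N$. Its infinite definable sets are uncountable. For a finite $A\subseteq\mathcal N$, let $\mathrm{cl}(A)$ be the countable set of elements of $\mathcal N$ that are algebraic over the field $\mathbb Q(A)$. This is a substructure and a model of $\mathsf{PA}^-$. Each of its elements is definable from $A$, and $\mathrm{cl}(\emptyset)=\mathbb N$.

**Proposition 1 (Order).** $\mathsf{PA}^-$ with induction for two-variable formulas not containing $\le$ does not prove $\forall x\,\exists y\,(y^2\le x<(y+1)^2)$. It is therefore strictly weaker than $I\Delta_0$.

*Proof.* Choose a nonstandard $a$ and some $u\le a$ outside $\mathrm{cl}(a)$. Put $c=a^2+u$ and $\mathcal M=\mathrm{cl}(c)$. Since $\mathbb Q(a,c)$ has transcendence degree 2, we have $a\notin\mathcal M$. So $c$ has no integer square root in $\mathcal M$.

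We show that two-variable formulas without $\le$ have the same truth values in $\mathcal M$ and $\mathcal N$. The induction axioms in question are such formulas, so this suffices. By (3) and the Tarski–Vaught argument, we need only consider $n\in\mathcal M$ and $v\notin\mathcal M$ with $\mathcal N\vDash\theta(n,v)\wedge\beta(v)$, and find another witness in $\mathcal M$. Here $\theta$ is a Boolean combination of equations and $v$ is transcendental over $\mathbb Q(n)$. So $\theta(n,y)$ holds for all but finitely many $y$. As $v$ is nonstandard and $\beta$ has no parameters, $\beta$ has infinitely many standard solutions. One of them is a witness. ∎

**Proposition 2 (Base theory).** $\mathsf Q$ together with all two-variable sentences true in $\mathbb N$ does not prove that addition is associative. In particular, neither does $\mathsf Q\cup\mathrm I_2$.

*Proof.* We change the operations of $\mathcal N$ on a set of transcendence degree 2, in a way that two variables cannot detect.

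**Choice of a permutation.** There are $a,b\in\mathcal N$ of the same complete type, neither of which is definable from the other. Indeed, given finitely many formulas and $s$ definable functions, choose $2s+2$ natural numbers that agree on those formulas. They form $(s+1)(2s+1)$ unordered pairs, of which at most $2s(s+1)$ are linked by one of the functions. Saturation now gives $a$ and $b$. They are algebraically independent.

Since $a$ and $b$ have the same type, there is an elementary bijection $\mathrm{cl}(a)\to\mathrm{cl}(b)$ sending $a$ to $b$. These two sets intersect in $\mathbb N$. Let $\pi$ be the involution of $\mathcal N$ that exchanges them by this bijection and fixes everything else. It preserves the type of each single element. It is also an embedding on each $\mathrm{cl}(w)$, because that set either is $\mathrm{cl}(a)$ or $\mathrm{cl}(b)$, or meets them only in $\mathbb N$.

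**The model.** Put $\Pi=\mathrm{cl}(a,b)$. For $u,v\in\Pi$ define
$$u+'v=\pi(\pi u+\pi v),\qquad u\cdot'v=\pi(\pi u\cdot\pi v),\qquad u\le'v\iff\pi u\le\pi v.$$
Leave all other pairs, as well as $0$ and $S$, unchanged, and call the result $\mathcal N'$. Nothing changes on algebraically dependent pairs, since they lie in some $\mathrm{cl}(w)$.

Let $h(u,v)$ be $(\pi u,\pi v)$ if $u,v\in\Pi$, and $(u,v)$ otherwise. We claim that for two-variable formulas $\phi$,
$$\mathcal N'\vDash\phi(u,v)\iff\mathcal N\vDash\phi(h(u,v)).\tag{4}$$
For atoms and $u,v\in\Pi$, this holds because $\pi$ is an isomorphism between the two structures on $\Pi$. For other pairs, $\mathrm{cl}(u,v)\cap\Pi$ has transcendence degree at most 1, so $\mathcal N$ and $\mathcal N'$ agree on $\mathrm{cl}(u,v)$. Connectives are immediate.

For the quantifier step, recall that $u$ and $\pi u$ have the same type. It thus suffices to show that $\exists y\,\phi(u,y)$ holds in $\mathcal N'$ iff it holds in $\mathcal N$. The direction from $\mathcal N'$ to $\mathcal N$ follows from the induction hypothesis. Conversely, let $\mathcal N\vDash\phi(u,v)$. If $u$ or some such $v$ lies outside $\Pi$, that $v$ is a witness in $\mathcal N'$. Otherwise the set of witnesses is countable, hence finite, so $v$ is definable from $u$. There are two cases.

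- Suppose $u\in\mathrm{cl}(a)$. Then $v\in\mathrm{cl}(a)$, since otherwise $b\in\mathrm{cl}(a,v)$ would be definable from $a$. Thus $h(u,v)$ has the same type as $(u,v)$, and $v$ is a witness in $\mathcal N'$. The same argument applies to $u\in\mathrm{cl}(b)$.
- Otherwise $h(u,\pi v)=(u,v)$, and $\pi v$ is a witness in $\mathcal N'$.

This proves (4). So $\mathcal N'$ satisfies all true two-variable sentences. They include every axiom of $\mathsf Q$ except the definition of $\le$. That axiom holds as well: $\Pi$ is closed under nonnegative differences, so $u+'z=v$ holds iff $\pi u+\pi z=\pi v$ with $z\in\Pi$ when $u,v\in\Pi$, and iff $u+z=v$ otherwise.

**Failure of associativity.** The map $\pi$ fixes $ab$ and $b+ab$, so $a+'ab=b+ab$. For $w\notin\Pi$ we obtain
$$(a+'ab)+'w=b+ab+w\ne a+ab+w=a+'(ab+'w).\qquad∎$$

## 6 Benchmarks

We have run no experiments and have not inspected the benchmark generator of [9]. The following observations concern the published axioms and result tables.

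**Reflected conjectures.** Expand $\mathbb N$ as in Theorem 1, with width 1. All $\mathsf v_i$ then denote the same variable. The code of the benchmark `existsZeroAdd`, which is $\exists z\,\forall x\,(z+x=x)$, denotes the false sentence $\exists x\,\forall x\,(x+x=x)$. Likewise, the code of `existsZeroMul`, which is $\exists z\,\forall x\,(z\cdot x=z)$, denotes $\exists x\,\forall x\,(x\cdot x=x)$. So neither reflected conjecture follows from the published axioms, and both are counterexamples to the truth predicate theorem of [9]. They are exactly the two problems of the set **Refl** that none of the tested solvers proved.

**Inductive conjectures.** The base axioms of `addAssoc` are true two-variable sentences. By Proposition 2 and Theorem 1, this benchmark is unprovable by reflective induction at any width below 3. The three problems of the set **Ind** that were solved by reflection, namely `mulZero`, `zeroMin` and `allEqRefl`, all have one-variable conjectures. Some of the reported failures may therefore be due to unprovability, and it would be worth repeating the experiments with axioms that make the variables distinct.

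## 7 Conclusion

The strength of reflective induction for natural numbers is determined by the base theory and by the number of variables that are forced to exist. Over $\mathsf{PA}^-$, one variable adds nothing, two give exactly bounded induction, and three give Peano arithmetic. Thus $I\Delta_0$ has an axiomatisation whose induction scheme does not mention bounded quantifiers, and the linear-time hierarchy is the class of sets definable with two variables in $(\mathbb N,0,S,+,\cdot,\le)$.

The argument for two variables uses the order and the ring structure. We leave open the exact strength of the weaker theories in Section 5.2, and the corresponding classification for lists and trees.
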